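# A fixed transverse-field pulse sequence solves random regular XORSAT with one added clause in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search and quantum annealing are observed to need exponential time on random 3-regular 3-XORSAT, and this has been attributed to entropic barriers. We prove that the annealing Hamiltonian can bypass these barriers with a non-monotone schedule, once a single random clause is added to the instance. One sequence of polynomially many pulses of the cost function and of the uniform transverse field, chosen without looking at the instance, prepares exactly the uniform superposition of all solutions of the original instance. This holds for almost every graph and every satisfiable choice of couplings. It extends to $k$-XORSAT, $k\ge3$, on random graphs with any bounded degrees at least 3, and no clause needs to be added if degrees of both parities occur. With other instance-independent pulses, the same system runs any quantum circuit on a linear number of qubits. The schedules use the linear structure of XORSAT, and the polynomial has a large degree.

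## I. Introduction

Random constraint satisfaction problems on sparse graphs are the usual testing ground for explanations of algorithmic hardness. Among them, 3-regular 3-XORSAT has become a benchmark for classical and quantum optimizers [1,2]. Its landscape has exponentially many local minima and extensive barriers [3]. In a transverse field, cavity computations and simulations find a first-order transition with an exponentially small gap [4,5]. Gaussian elimination solves the problem, but it is usually set aside as a non-local procedure with no counterpart in the physical dynamics.

Bellitti, Ricci-Tersenghi and Scardicchio [6] argued that the main obstacle in this model is entropic: routes to a solution exist, but they are exponentially rare. They integrated the Schrödinger equation for the linear annealing schedule, observed exponential running times, and concluded that quantum dynamics appears to suffer from this obstacle as much as classical local search does.

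This leaves a basic question open. Does the obstacle belong to the two Hamiltonians, or only to the schedule? The most general use of the cost function and the uniform field is to alternate them freely, as in the Quantum Approximate Optimization Algorithm (QAOA) [7]. On related sparse ensembles, the overlap gap property is known to obstruct QAOA up to logarithmic depth [8,9]. Those arguments say nothing about polynomial depth.

We show that polynomial depth suffices, after a change of the instance that shifts each energy by at most one unit. The algorithm has no extra qubits, no site-dependent fields, no intermediate measurements and no training. Its angles contain no information about the instance, so the linear algebra is carried out by the evolution itself.

The closest earlier work is by Mao, Yuan, Allcock and Zhang [10]. They split the QAOA generators for MaxCut according to parities of degrees, and prove that on $G(n,1/2)$ the dynamical Lie algebra contains every individual term. Our first step is a finite-pulse version of their splitting. Their conclusion concerns controllability, whereas we need polynomial length, sparse graphs, and a single sequence for almost all instances.

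Universality of alternating evolutions is known for specially designed Hamiltonians [11–13]. Fast QAOA solutions are known for near-symmetric and oracle problems [14,15], and optimized schedules can bypass an exponentially small gap in a frustrated ring [16]. We know of no earlier proof that QAOA solves a glassy bounded-degree random ensemble in polynomial time. The classical tools that we borrow are credited where they are used.

## II. Model definition and main results

Fix $k\ge3$ and $d_{\max}\ge3$. Take degrees $3\le d_i\le d_{\max}$, $i=1,\dots,N$, with $\sum_i d_i=kM$. As in Ref. [6], give $d_i$ legs to variable $i$ and $k$ legs to each of $M$ clauses. Match the legs uniformly at random, conditioned on no variable entering a clause twice. The benchmark is the case $k=d_i=3$.

If all the $d_i$ have the same parity, we add one more clause on $k$ distinct uniformly chosen variables, and call it the *marker*. Its only purpose is to make both parities occur. Its coupling is arbitrary. The words "solution" and "satisfiable" always refer to the $M$ original clauses.

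For couplings $J_a=\pm1$, put
$$
C_a=J_a\prod_{i\in\partial a}\sigma^z_i,\qquad H_P=\frac12\sum_a(1-C_a),\qquad H_F=-\sum_i\sigma_i^x ,
$$
where $H_P$ includes the marker if there is one. A *schedule of depth $p$* prepares
$$
|\psi\rangle=e^{-i\beta_pH_F}e^{-i\gamma_pH_P}\cdots e^{-i\beta_1H_F}e^{-i\gamma_1H_P}|+\rangle^{\otimes N}. \tag{1}
$$

Let $A$ be the clause–variable incidence matrix over $\mathbb F_2$. Clauses are *independent* if their rows in $A$ are linearly independent. All constants below depend only on $k$ and $d_{\max}$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$, uniformly in the degree sequence.

**Theorem 1.** *There is a randomized polynomial-time classical algorithm that is told only $N$, $k$, $d_{\max}$ and whether a marker is present, and outputs a schedule of depth $N^{O(1)}$ with the following property. W.h.p. over the graph and the algorithm's coins, there is a maximal independent set $I$ of original clauses such that, for every choice of couplings, $|\psi\rangle$ equals up to a phase the uniform superposition of all configurations satisfying the clauses in $I$.*

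*In particular, if the instance is satisfiable, $|\psi\rangle$ is the uniform superposition of its solutions. All angles are integer multiples of $\pi/2^q$, with $2^q=N^{O(1)}$.*

By averaging, the coins can be fixed once for each degree sequence. One deterministic schedule then solves almost all satisfiable instances with those degrees, including the planted ones, however degenerate their ground state is.

Both Hamiltonians have integer spectrum, so the angles can be taken in $[0,2\pi)$. Equation (1) is then the evolution under the annealing Hamiltonian $s(t)H_P+(1-s(t))H_F$, with $s(t)\in\{0,1\}$, for a time at most $4\pi p$. Inserting ramps of duration $\delta$ makes $s(t)$ continuous and changes the state by $O(pN\delta)$.

The same construction gives complete control of an extensive number of clauses.

**Theorem 2.** *In the same ensemble there is a constant $\kappa>0$ such that the following holds w.h.p., with $n=\lfloor\kappa N\rfloor$ and suitable clauses $a_1,\dots,a_n\in I$. Every circuit of $L$ one- and two-qubit gates acting on $|0^n\rangle$ can be converted, without looking at the instance, into a schedule of depth $(L+1)N^{O(1)}$. For every choice of couplings, measuring $|\psi\rangle$ gives a configuration in which the bits "$a_j$ is violated" have exactly the output distribution of the circuit. All other clauses of $I$ are satisfied.*

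For example, a bounded-error quantum computation can be amplified, uncomputed, and its answer copied to all $n$ qubits. On a satisfiable instance, $\langle H_P\rangle/N$ is then $o(1)$ or at least $\kappa-o(1)$, according to the answer. Predicting the energy density of a given polynomial-depth schedule to small constant accuracy is therefore BQP-hard, even on a typical instance.

## III. The optimization algorithm

We first use echoes to give every spin and clause an address. We then show that a pulse sequence can read the graph and act conditionally on what it has read. Next we make it compute determinants, and finally we use the determinants to satisfy the clauses one at a time.

### A. Echoes

Let $G$ be the factor graph, including the marker. Its vertex set $V$ has two *sides*, variables and clauses. All degrees lie between $3$ and $\Delta=\max(k,d_{\max}+1)$.

Attach to each vertex $v$ the operator $g_v$, equal to $\sigma_i^x$ for a variable and to $C_a$ for a clause. These operators square to one. Two of them anticommute if the vertices are adjacent, and commute otherwise. Our operator identities use only these relations, so they hold for all couplings at once.

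We identify subsets of $V$ with vectors over $\mathbb F_2$, and write $\mathcal A$ for the adjacency matrix of $G$. Thus $\mathcal AT$ is the set of vertices with an odd number of edges to $T$. The string $g^T=\prod_{v\in T}g_v$, defined up to a sign, anticommutes with $g_v$ exactly when $v\in\mathcal AT$.

For $S$ contained in one side, let
$$R_S(\theta)=\exp\Big(i\theta\sum_{v\in S}g_v\Big).$$
The pulses in Eq. (1) are the rotations of the two whole sides. A *word* is a product of these pulses whose angles do not depend on the instance. The operator that a word represents does depend on the instance, and we ignore its global phase. A word is *short* if its length is $N^{O(1)}$.

If $K\propto g^T$, conjugation by $K$ reverses the sign of $g_v$ for $v\in\mathcal AT$. This gives the two spin-echo identities [17]
$$
R_S(\theta/2)\,K\,R_S(-\theta/2)\,K^{-1}=R_{S\cap\mathcal AT}(\theta), \tag{2}
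$$
$$
R_S(\theta/2)\,K\,R_S(\theta/2)\,K^{-1}=R_{S\setminus\mathcal AT}(\theta). \tag{3}
$$

Say that $S\subseteq V$ has *cost* at most $L$ if the rotations of its variable part and of its clause part have words of length at most $L$ for every $\theta$. We will use the following rules.

- The string $g^S$ has a word of length $2L$, obtained by taking $\theta=\pi/2$.
- The complement of $S$ has cost at most $L+1$.
- If $g^T$ has a word of length $L'$, then $S\cap\mathcal AT$ and $S\setminus\mathcal AT$ have cost at most $2L+2L'$.
- Concatenating words for $g^T$ and $g^{T'}$ gives a word for $g^{T+T'}$.

In particular, $O(\log N)$ nested echoes multiply the length by $N^{O(1)}$.

### B. An address for every spin and clause

Applying $\mathcal A$ to the set of all clauses gives the variables of odd degree. Hence both parity classes of variables have bounded cost. Let $B_0$ be either class and put
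$$B_{r+1}=B_r\cup\mathcal AB_r .$$
The complement of $B_{r+1}$ is $(V\setminus B_r)\setminus\mathcal AB_r$, so each step multiplies the cost by a constant.

Take $\Gamma=B_r$ with $r\le2\log_2N$. Let $D_1$ and $D_0$ denote intersection with $\Gamma$ and with its complement. For a *pattern* $w\in\{0,1\}^\tau$ with $\tau\le\log_2N$, define
$$
T_w=D_{w_1}\mathcal A\,D_{w_2}\mathcal A\cdots D_{w_\tau}\mathcal A\,\Gamma . \tag{4}
$$
Let $\mathcal F$ be the list of all these sets, over all choices of $B_0$, $r$ and $w$. It has polynomially many members, each of polynomial cost. A list *separates* $u$ from $v$ if $(\mathcal AT)_u\ne(\mathcal AT)_v$ for some member $T$.

Call a clause *tree-like* if the ball of radius $4\Delta+4$ around it is a tree and does not contain the marker. The next lemma collects everything we need about the random graph. It is proved in Appendices A and B.

**Lemma 1.** *There is a constant $0<\eta\le3/k$ such that the following hold w.h.p.*

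*(a) For every $B\subset V$ with $|B|\le\eta N$, at least $|B|/2$ vertices outside $B$ are joined to $B$ by exactly one edge.*

*(b) $G$ is connected, has diameter $O(\log N)$, and has a tree-like clause. Take any two variables of any tree-like clause, and let $Y$ be the set of clauses containing exactly one of them. Then $G-Y$ is connected and has diameter $O(\log N)$.*

*(c) All but $o(N)$ vertices are separated by $\mathcal F$ from every other vertex on their side.*

From now on we fix a graph with these properties. The remaining randomness is in the coins.

**Lemma 2.** *With probability $1-O(1/N)$, the vertices receive distinct addresses of $O(\log N)$ bits with the following property. For every possible address $\ell$ and every $\theta$ there is a short word $R_\ell(\theta)$. It equals $e^{i\theta g_v}$ if $v$ has address $\ell$, and the identity if $\ell$ is unused.*

*Proof.* Draw $\lambda=\lceil3\log_2((1+\Delta)N)\rceil$ independent uniformly random sums $T_1,\dots,T_\lambda$ of members of $\mathcal F$. Label $v$ by its side and the bits $(\mathcal AT_j)_v$. Each label class is obtained from a whole side by $\lambda$ echoes, so it has polynomial cost. A separated pair receives equal labels with probability $2^{-\lambda}$. By Lemma 1(c) and a union bound, all but $o(N)$ vertices are alone in their class, except with probability $O(1/N)$.

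Now consider the sets $\mathcal A^iS$, where $S$ is a label class. Let $Z_j$ be the set of vertices $v$ such that $\{v\}$ is not a sum of such sets with $i\le j$. Then $|Z_0|=o(N)$.

Suppose $z\notin Z_j$ has exactly one neighbor $v$ in $Z_j$. Then $\{v\}$ is the sum of $\mathcal A\{z\}$ and the other neighbors of $z$, so $v\notin Z_{j+1}$. (This is the infection rule used in quantum control [18].) Lemma 1(a) gives
$$|Z_{j+1}|\le\Big(1-\frac1{2\Delta}\Big)|Z_j| .$$
So the sets $\mathcal A^iS$ with $i=O(\log N)$ span $\mathbb F_2^V$. They have polynomial cost.

By Lemma 1(a), no two vertices have the same neighborhood, so this new list separates all pairs. Repeat the random labelling with it, and use the resulting labels as addresses. ∎

The schedule does not know which addresses are used or which of them are adjacent. It can, however, run through all of them, since there are polynomially many.

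### C. Broadcasting a control

Let $V'\subseteq V$, and let $\Pi$ be a projector that commutes with every $g_v$, $v\in V'$. For an operator $U$ built from these generators, write
$$\Lambda(U)=1-\Pi+\Pi U .$$
We allow $\Pi$ to be the scalar $0$ or $1$, in which case the control is a classical bit. The next lemma moves a control from one unknown vertex to every vertex.

**Lemma 3.** *Assume the following.*

1. *The subgraph induced on $V'$ is connected, with at least two vertices and diameter $O(\log N)$.*
2. *For every address there are short words that rotate its vertex if it lies in $V'$, and do nothing otherwise.*
3. *We have polynomially many short words, each equal to $\Lambda(\varphi g^T)$ for some phase $\varphi$ and some $T\subseteq V'$ with $|T|\le1$. At least one has $|T|=1$.*

*Then for every address and every $\theta$ there is a short word that equals $\Lambda(e^{i\theta g_v})$ if the address belongs to $v\in V'$, and the identity otherwise. The failure probability can be made smaller than any fixed power of $1/N$.*

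*Proof.* Choose a uniformly random set of addresses, and let $S$ be the corresponding subset of $V'$. Apply Eq. (2) with $\theta=\pi/2$ and $K=\Lambda(\varphi g^T)$ to the two sides of $S$, and multiply the results. In the sector $\Pi=0$ the rotations cancel. We therefore obtain $\Lambda(\varphi'g^{S\cap\mathcal AT})$, using $K$ or its inverse four times.

Start from $T_0=\{s\}$ and iterate with independent sets, so that $T_j=S_j\cap\mathcal AT_{j-1}$. Then
$$
(\mathcal AT_j)_v=\sum_{\text{walks }s,z_1,\dots,z_j,v\text{ in }V'}\ \prod_{i=1}^j\mathbf 1[z_i\in S_i]\pmod 2 .
$$
Different walks give different monomials. For each $v\in V'$ there is therefore a $j=O(\log N)$ for which this is a nonzero multilinear polynomial of degree $j$ in fair bits. Such a polynomial equals $1$ with probability at least $2^{-j}$.

Make $2^jN$ independent copies for every starting word and every $j$ in this range. Except with exponentially small probability, each $v\in V'$ lies in $\mathcal AT$ for some resulting set $T$.

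Form $O(\log N)$ independent uniformly random sums of these sets, by multiplying the corresponding words. Each sum $T$ satisfies $v\in\mathcal AT$ with probability $1/2$. Up to the stated failure probability, every $v\in V'$ is covered by one of the sums.

Finally, start from the addressed rotation $e^{-i\theta g_v}$ and apply Eq. (3) successively with these $O(\log N)$ words. The result is $e^{-i\theta g_v}$ in the sector $\Pi=0$ and the identity in the sector $\Pi=1$. Multiplying by $e^{i\theta g_v}$ finishes the proof. ∎

### D. Reading the graph and evaluating formulas

Let $b$ be a bit that depends on the graph and the coins. Call it *accessible* if, for every $\ell$ and $\theta$, some short word equals $R_\ell(b\theta)$. A vector or matrix is accessible if its entries are.

Any product of addressed rotations can be executed conditionally on an accessible bit, by conditioning each factor. We can also rotate a vertex whose address is accessible, by running through all addresses conditionally.

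**Lemma 4.** *(i) If a short word is proportional to a string $g^T$, then for every $\ell$ the bit "$\ell$ is the address of a vertex in $\mathcal AT$" is accessible.*

*(ii) A Boolean formula of bounded fan-in and depth $O(\log N)$, evaluated on accessible bits, has an accessible value.*

*Proof.* (i) Call the bit $b$. Apply Eq. (2) to $R_\ell(\pi/2)$ and the given word. The result is the identity if $b=0$, and is proportional to a single generator if $b=1$. Apply Lemma 3 with $V'=V$ and $\Pi=b$.

(ii) We use Barrington's commutator method [19]. Take addresses $\ell,\ell'$ on opposite sides, and suppose first that they belong to adjacent vertices. For each subformula $b$ we construct words for both $R_\ell(b\theta)$ and $R_{\ell'}(b\theta)$.

Negation is given by $R_\ell(\theta)R_\ell(-b\theta)$. For conjunction, apply Eq. (2) to $R_\ell(b_1\theta)$ with $K=R_{\ell'}(b_2\pi/2)$, which gives $R_\ell(b_1b_2\theta)$. The same works with $\ell$ and $\ell'$ exchanged. Each level of the formula multiplies the length by a constant.

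Let $b$ be the value of the whole formula. Finish by applying Eq. (2) to $R_\ell(\pi/2)$, with $K$ the word constructed for $R_{\ell'}(b\pi/2)$. For an adjacent pair, the result is the generator at $\ell$ raised to the power $b$. For any other pair, all the rotations involved commute, and the result is the identity. The list of these words over all pairs satisfies Lemma 3 with $\Pi=b$. ∎

Applying (i) to the words $R_{\ell'}(\pi/2)$ shows that $A$, indexed by addresses, is accessible. So is the set of used addresses.

Parities, counting, comparisons, selection of the first successful item in a list, and tests on subgraphs of bounded size all have formulas of depth $O(\log N)$. We also need a theorem of Beame, Cook and Hoover [20]: each bit of the product of $n$ integers of $n$ bits has a bounded fan-in formula of depth $O(\log n)$, constructible in polynomial time. Substituting a large power of two for the indeterminate gives the same statement for the coefficients of a product of $n$ polynomials of degree $n$ over $\mathbb F_2$.

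### E. Rotations about long strings

Let $c$ be the first tree-like clause in address order, and let $i_1,i_2$ be its first two variables. Let $Y$ be the set of clauses containing exactly one of them, so that $|Y|\le2\Delta$. Let $h\in Y$ be the first clause other than $c$ that contains $i_1$. All these choices are accessible.

For a set $u$ of variables and a set $w$ of clauses, write $X^u=\prod_{i\in u}\sigma_i^x$ and $C^w=\prod_{a\in w}C_a$. The strings that can be generated from a given family of Pauli operators have been classified [21,22]. Here we need an explicit word that works without knowledge of the graph.

**Lemma 5.** *Let $u$ and $w$ be accessible. Suppose that $w\cap Y=\emptyset$, that $|u|+|w|$ is even, and that $X^u$ commutes with $C_h$ and with $C^w$. Then $\exp(i\theta\,C_hC^wX^u)$ has a short word for every $\theta$.*

*Proof.* Put $f=\sigma^x_{i_1}\sigma^x_{i_2}$ and $\Pi=(1-f)/2$. This projector commutes with every generator in $V'=V\setminus Y$. With $U=e^{i\pi(\sigma^x_{i_1}+\sigma^x_{i_2})/4}$ we have $UC_cU^{-1}=-fC_c$. Therefore
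$$
e^{i\pi C_c/4}\,Ue^{i\pi C_c/4}U^{-1}=e^{i\pi\Pi C_c/2}=\Lambda(iC_c).
$$
By Lemmas 1(b) and 3, we obtain $\Lambda(ig_v)$ for every $v\in V'$.

Multiply these operators over $v\in w$ and then over $v\in u$. This gives $\Lambda(\epsilon P)$, where $P=C^wX^u$ and the sign $\epsilon=(-1)^{(|u|+|w|)/2}$ is accessible. We have $P^2=1$, $PC_h=C_hP$ and $\Pi C_h=C_h(1-\Pi)$. Hence
$$\Lambda(\epsilon P)\,C_h\,\Lambda(\epsilon P)^{-1}=\epsilon\,C_hP .$$
The required word is $e^{i\epsilon\theta C_h}$ conjugated by $\Lambda(\epsilon P)$. ∎

### F. Determinants

Determinants over $\mathbb F_2$ are not known to have formulas of logarithmic depth, so Lemma 4 is not enough. The missing ingredient is matrix powering. The dynamics supplies it, because repeated conjugation of a string *adds* to the length of a word instead of multiplying it.

In the next lemma, rows are indexed by addresses, and rows at unused addresses are set to zero.

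**Lemma 6.** *If $W$ and $U$ are accessible matrices with $n\le N$ columns, then $\det(W^{\mathsf T}AU)$ is accessible.*

*Proof.* Write $B=W^{\mathsf T}AU$. Suppose first that each column $w_i$ of $W$ has even weight and avoids $Y$, and that each column $u_j$ of $U$ has even weight and satisfies $(Au_j)_h=0$. Lemma 5 provides rotations about
$$P_i=C_hC^{w_i},\qquad Q_j=C_hX^{u_j}.$$
The $P_i$ commute with each other, and so do the $Q_j$. Moreover $P_i$ and $Q_j$ anticommute exactly when $B_{ij}=1$.

Let $B_j$ consist of the first $j$ rows of $B$. The matrix $S_j=B_jB_j^{\mathsf T}$ is the leading $j\times j$ block of $S=BB^{\mathsf T}$.

Consider a string $\prod_{i\le j}P_i^{x_i}\prod_iQ_i^{y_i}$, up to a phase. Conjugating it by $\prod_ie^{i\pi Q_i/4}$ replaces $y$ by $y+B_j^{\mathsf T}x$. Conjugating it by $\prod_{i\le j}e^{i\pi P_i/4}$ replaces $x$ by $x+B_jy$. Start from $P_j$, apply these two conjugations $t$ times, and put $\xi_t=B_jy_t$. Then
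$$
x_0=e_j,\quad \xi_0=0,\qquad \xi_{t+1}=\xi_t+S_jx_t,\quad x_{t+1}=x_t+\xi_{t+1}.
$$
By induction, $\xi_t=\chi_t(S_j)e_j$ for $t\ge1$, where $\chi_t$ is a fixed monic polynomial of degree $t$.

For $t\le n$ the resulting string has a short word, and it anticommutes with $P_j$ exactly when $(\xi_t)_j=1$. This bit is a parity of bits provided by Lemma 4(i), so it is accessible. Taking fixed linear combinations, we conclude that $(S_j^t)_{jj}$ is accessible for all $j,t\le n$.

We now use Chistov's formula [23]. By Cramer's rule,
$$
F_j(z):=\sum_{t\ge0}(S_j^t)_{jj}\,z^t=\frac{\det(1-zS_{j-1})}{\det(1-zS_j)},
$$
where the empty determinant is $1$. Hence $F=\prod_jF_j=1/\det(1-zS)$. Let $2^s$ be the least power of two exceeding $n$. Over $\mathbb F_2$ we have $F(z)^{2^s}=F(z^{2^s})$, so
$$\det(1-zS)=F(z)^{2^s-1}\pmod{z^{n+1}} .$$
The right side is a product of polynomially many accessible polynomials. Its coefficient of $z^n$ is therefore accessible. This coefficient is $\det S=(\det B)^2=\det B$.

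For general $W$, delete the entries in $Y$ from each column, and then flip entry $c$ if the weight is odd. For general $U$, flip entry $i_1$ of a column $u$ if $(Au)_h=1$, and then flip entry $i_2$ if the weight is odd. The resulting matrices $W'$ and $U'$ are of the special form above. Every minor of $B'=W'^{\mathsf T}AU'$ is accessible, since it arises by deleting columns of $W'$ and $U'$.

We changed at most $2\Delta+3$ rows in total, so $E=B-B'$ has rank at most $2\Delta+3$. Modulo two,
$$
\det(B'+E)=\sum_{|K|=|K'|\le2\Delta+3}\det E_{K,K'}\,\det B'_{K^c,K'^c},
$$
where $K$ and $K'$ run over sets of rows and columns. This sum has polynomially many terms, and Lemma 4 applies. ∎

### G. Reaching the solutions

*Proof of Theorem 1.* We first find the set $I$, computing ranks by random projection as in Ref. [24]. Let $A_S$ be $A$ with the rows outside an accessible set $S$ replaced by zero. Take uniformly random $W,U$ with $n$ columns. Then $\det(W^{\mathsf T}A_SU)$ vanishes if $n>\operatorname{rank}A_S$. Otherwise it equals $1$ with probability at least
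$$\prod_{i\ge1}(1-2^{-i})^2>\frac1{16}.$$
Lemma 6, with $O(\log N)$ trials for each $n$, shows that $\operatorname{rank}A_S$ is accessible.

The marker, if present, is accessible: it is the only clause made of the $k$ variables in the smaller parity class. Order the other clauses by putting $c$ and $h$ first and the rest in address order. Let $I$ consist of the clauses that increase the rank of the preceding rows. Then $I$ is an accessible maximal independent set of original clauses, and it contains $c$ and $h$.

Let $A[I]$ be the submatrix with rows in $I$. Among $O(\log N)$ random matrices $U$ with $|I|$ columns, select the first for which $A[I]U$ is invertible. Its determinant and cofactors are accessible by Lemma 6. The schedule does not know $|I|$, so we do this for every candidate size and select the correct one by Lemma 4. The columns $u_a$ of $U(A[I]U)^{-1}$ are then accessible, and
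$$
(Au_a)_{a'}=\delta_{aa'}\qquad(a,a'\in I). \tag{5}
$$

We can now prepare the state. If $X$ and $C$ are anticommuting Hermitian Pauli strings and $X|\phi\rangle=|\phi\rangle$, then
$$
e^{i\pi X/4}e^{i\pi C/4}|\phi\rangle=e^{i\pi/4}\,\frac{1+C}{\sqrt2}\,|\phi\rangle . \tag{6}
$$
Start from $|+\rangle^{\otimes N}$ and apply Eq. (6) with $(X,C)=(\sigma^x_{i_2},C_c)$. Apply it again with $(\sigma_j^x,C_h)$, where $j$ is the first variable of $h$ outside $c$. The state now has $C_c=C_h=1$.

On this subspace we can implement $e^{i\theta X^u}$ for every accessible $u$ with $(Au)_c=(Au)_h=0$. To do so, use Lemma 5 with $w=\emptyset$ if $|u|$ is even, and with $w=\{c\}$ if $|u|$ is odd.

Run through all addresses. Conditionally on the address belonging to some $a\in I\setminus\{c,h\}$, apply Eq. (6) with $(X^{u_a},C_a)$. Its hypothesis holds because $X^{u_a}$ fixes $|+\rangle^{\otimes N}$ and, by Eq. (5), commutes with all earlier projections. The final state is proportional to
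$$\prod_{a\in I}(1+C_a)\,|+\rangle^{\otimes N},$$
as claimed. If the instance is satisfiable, every original clause is a consequence of those in $I$.

It remains to count resources. The lemmas were nested a bounded number of times: for the addresses, the graph, the control of Lemma 5, the set $I$, the vectors $u_a$, and the final rotations. Each level multiplies lengths by $N^{O(1)}$, and all words can be written down in polynomial time.

Polynomially many bits were made accessible, and their number does not depend on the amplification in Lemma 3. Using fresh coins for each, a union bound makes the total failure probability $O(1/N)$. Finally, all angles arise from multiples of $\pi/4$ by halving, and each halving doubles our bound on the length. Their denominators are therefore polynomial. ∎

*Proof of Theorem 2.* By Lemma 1(a), any $\lfloor\eta N\rfloor$ clauses are independent. Take $\kappa=\eta/2$, and let $a_1,\dots,a_n$ be the first $n$ elements of $I\setminus\{c,h\}$. By Eq. (5), the operators
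$$\bar Z_j=C_{a_j},\qquad \bar X_j=X^{u_{a_j}}$$
are the Pauli operators of $n$ independent qubits, and they commute with the other clauses of $I$.

The schedule of Theorem 1 leaves these qubits in the state $|0^n\rangle$. Its proof supplies short words that act as $e^{i\theta\bar Z_j}$, $e^{i\theta\bar X_j}$ and $e^{i\theta\bar X_j\bar X_{j'}}$ on the subspace $C_c=C_h=1$. The same coins work for all $j$, $j'$ and $\theta$. Every one- or two-qubit gate is, up to a phase, a product of boundedly many such rotations. Measuring the spins measures all the $\bar Z_j$. ∎

## IV. Conclusions

A fixed, polynomially long schedule of the cost function and the uniform transverse field finds the solutions of almost every satisfiable 3-regular 3-XORSAT instance, once one clause has been added. This clause changes the Hamiltonian by an operator of norm one, so it leaves free-energy densities and extensive barriers unchanged. Consequently, neither entropic barriers nor a first-order transition can by themselves imply exponential time for all schedules. A proof of hardness for quantum annealing on these instances must use some property of the schedule, such as monotonicity.

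The result has clear limits. It is consistent with the exponential times observed in Ref. [6] for the linear schedule. It gives no speedup over Gaussian elimination, and we make no claim when some constraints are nonlinear. We have not tried to optimize the degree of the polynomial.

Two cases remain open. The first is the Poisson ensemble, whose vertices of degree below three violate Lemma 1. The second is the regular Hamiltonian with no marker. There the parity of the degree distinguishes no vertex, so our echoes have nothing to start from.

## Appendix A: Expansion and connectivity of the factor graph

In both appendices we use the unconditioned random matching, and count edges with multiplicity. For bounded degrees, the probability of having no repeated edge is bounded away from zero [25]. Statements that hold w.h.p. therefore survive the conditioning. The arguments in this appendix are standard first-moment estimates.

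*Proof of Lemma 1(a).* Put $\delta=1/(4+2\Delta)$, and fix a set of $s\le\varepsilon N$ vertices. Reveal any chosen collection of its clause legs one at a time. Each lands inside the set with conditional probability $O(s/N)$, and this includes the legs of the marker. Summing over sets and collections of legs, the probability that some set of size $s$ spans more than $(1+\delta)s$ edges is at most
$$
\Big(\frac{e|V|}{s}\Big)^s2^{\Delta s}\Big(\frac{c_1s}{N}\Big)^{(1+\delta)s}\le\big[c_2(s/N)^\delta\big]^s .
$$
For small $\varepsilon$, the sum over $1\le s\le\varepsilon N$ is $o(1)$.

Now let $|B|\le\eta N$, with $\eta\le\varepsilon/(1+\Delta/2)$. Let $Z_1$ be the set of outside vertices with exactly one edge to $B$, and $Z_2$ the set of those with at least two. Writing $e(\cdot)$ for numbers of edges, we have
$$
3|B|\le2e(B)+e(B,Z_2)+|Z_1|,\qquad |Z_2|\le\tfrac12e(B,Z_2)\le\tfrac\Delta2|B| .
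$$
For $S=B\cup Z_2$ these inequalities give
$$
\tfrac12(|B|-|Z_1|)\le e(S)-|S|\le\delta|S|\le\tfrac14|B| .
$$
Hence $|Z_1|\ge|B|/2$. ∎

*Proof of Lemma 1(b).* The expected number of cycles of length at most $L\le\ln N$ is $e^{O(L)}$. So w.h.p. almost all clauses are tree-like.

We next show that w.h.p. no partition into two parts, each of size at least $\eta N/2$, is crossed by at most $2\Delta^2$ edges. We may ignore the marker. Let $E=kM$, and let $\mathsf h$ be the binary entropy in natural units.

In such a partition, choose a part with $j\le E/2$ variable legs. It has $j+O(1)$ clause legs, and $j$ is of order $N$. All but $O(1)$ of these legs must be matched to each other, which has probability at most $N^{O(1)}e^{-E\mathsf h(j/E)}$.

Put $x^3=j/(E-j)\le1$. The number of sets of variables with $j$ legs is at most
$$
x^{-j}\prod_i(1+x^{d_i})\le x^{-j}(1+x^3)^{E/3}=e^{E\mathsf h(j/E)/3}.
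$$
The same bound holds for sets of clauses, up to a constant factor. The union bound is thus a sum of terms $N^{O(1)}e^{-E\mathsf h(j/E)/3}$, and is exponentially small.

It follows that $G$ and $G-Y$ each have at most one component with more than $\eta N$ vertices. By part (a), $G$ has no smaller component, so it is connected.

Again by (a), a smaller component of $G-Y$ has at most $2|Y|\le4\Delta$ vertices. It contains a neighbor of $Y$, which lies at distance one or three from the tree-like clause $c$. From distance three, we can walk away from $c$ in the tree. From distance one, we can walk through $c$ to a third variable of $c$ and then away. Either path avoids $Y$ and has more than $4\Delta$ vertices, a contradiction. So $G-Y$ is connected.

In either graph, a ball whose size is between $8\Delta$ and $\eta N$ grows by a factor at least $5/4$ in one step, by (a). So for some $r_0=O(\log N)$, every ball of radius $r_0$ has more than $\eta N$ vertices. Balls centered $2r_0+1$ apart on a geodesic are disjoint, and hence there are only $O(1)$ of them. The diameter is $O(\log N)$. ∎

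## Appendix B: Telling vertices apart by counting walks

Here we prove Lemma 1(c). We first choose the set $\Gamma$ in Eq. (4) while revealing only a small part of the graph. We then show that most vertices see many different patterns, and that each pattern gives a new chance of separation.

**Choice of $\Gamma$.** Let $B_0$ be the smaller parity class of variables, which is nonempty. If $|B_0|\ge N/\ln N$, there is no marker. In this case take $\Gamma=B_0$ and reveal nothing.

Otherwise reveal the marker, if any, and then the edges incident to $B_0,B_1,\dots,B_r$. Stop at the first odd $r$ with $|B_r|\ge N/\ln N$, and take $\Gamma=B_{r+1}$. This set is determined by the revealed edges.

The new vertices in $B_{j+1}\setminus B_j$ are clauses for even $j$ and variables for odd $j$. Indeed, adding vertices on one side changes neighbor parities only on the other side. By Lemma 1(a), w.h.p. each step multiplies the size by a factor between $3/2$ and $1+\Delta$. Thus $r+1\le2\log_2N$ and $|B_r|=O(N/\ln N)$. Moreover, at least $N/(2\ln N)$ variables of $\Gamma$ have exactly one revealed edge.

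Condition on revealed edges with these properties. The remaining, *free*, legs are matched uniformly. Call a vertex *fresh* if none of its edges was revealed in this first stage. All but $O(N/\ln N)$ vertices are fresh. In both cases, $\Gamma$ and its complement each contain at least $N/(2\ln N)$ variables with two or more free legs.

As long as we reveal only $N^{o(1)}$ further edges, the following two statements hold.

* **(F1)** A free leg lands on a fresh, previously unvisited vertex with conditional probability $1-O(1/\ln N)$.
* **(F2)** A free clause leg lands on a previously unvisited variable with at least two free legs, and with prescribed membership in $\Gamma$, with conditional probability at least $\rho=c_3/\ln N$.

**Most vertices see many patterns.** Put $m=\lceil\ln^3N\rceil$ and $t_1=2\lceil\log_2m\rceil$. For each side, choose $t_0=(\ln\ln N)^3+O(1)$ so that walks of length $t_0$ from that side end at clauses. Let $\tau=t_0+t_1$. The pattern of a walk $u,z_1,\dots,z_\tau$ records which of the $z_j$ belong to $\Gamma$.

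Call $u$ *rich* if both of the following hold.

1. The ball of radius $3\tau$ around $u$ is a tree.
2. Through each of the first two legs of $u$ there are $m$ paths of length $\tau$ that have distinct patterns and end at fresh clauses.

By the cycle count in Appendix A, w.h.p. only $N^{o(1)}$ vertices fail the first condition. We show that a fresh vertex satisfies the second with probability $1-o(1)$.

Follow the given leg, and then two further legs at each vertex, down to depth $t_0$. Abandon a branch when it meets a vertex that is not fresh. The whole exploration, including the continuation below, reveals $N^{o(1)}$ edges, so with probability $1-o(1)$ it never meets a vertex twice. By (F1), each of the $2^{t_0-1}$ branches is abandoned with probability $O(t_0/\ln N)=o(1)$. By Markov's inequality, at least half of them survive with probability $1-o(1)$.

Divide the survivors into $m$ nearly equal groups, and assign a different string of $t_1/2$ bits to each group. Try to continue each survivor by a single path of length $t_1$. We ask that its clauses be fresh, and that the membership of its variables in $\Gamma$ spell the assigned string. By (F1) and (F2), each attempt succeeds with conditional probability at least
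$$(\rho/2)^{t_1/2}=\exp\big(-O((\ln\ln N)^2)\big).$$
Each group has $\exp(\Omega((\ln\ln N)^3))$ members. Hence every group contains a success with probability $1-o(1)$. By Markov's inequality again, w.h.p. all but $o(N)$ vertices are rich.

**Rich vertices are separated from all others.** Return to the end of the first stage, and fix $u\ne v$ on the same side. Reveal all edges incident to vertices within distance $\tau-1$ of $\{u,v\}$. For a pattern $w$ and a clause $z$, let $y^w_z$ be the parity of the number of walks with pattern $w$ that start at $u$ or $v$ and end at $z$. These bits are now determined, and Eq. (4) gives
$$
(\mathcal AT_w)_u+(\mathcal AT_w)_v=\sum_zy^w_z\,(\mathcal A\Gamma)_z . \tag{B1}
$$
Let $\mathcal E$ be the event that there are patterns $w^1,\dots,w^m$ and clauses $z_1,\dots,z_m$, each with a free leg, such that $y^{w^i}_{z_j}=\delta_{ij}$. This event depends only on what has been revealed.

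If $u$ is rich, then $\mathcal E$ holds. To see this, choose one of the first two legs of $u$ that does not begin a path to $v$ inside the tree. Take the $m$ paths through it, with their patterns $w^j$ and endpoints $z_j$. Each is the only walk of length $\tau$ from $u$ to its endpoint. A path of length at most $\tau$ from $z_j$ to $v$ would stay in the tree and pass through $u$, which is impossible. So $y^{w^i}_{z_j}=\delta_{ij}$, and only one edge of each $z_j$ has been revealed.

On $\mathcal E$, reserve one free leg at each $z_j$. Reveal all other legs of the clauses within distance $\tau$ of $\{u,v\}$, and then reveal the reserved legs in order. For $w=w^j$, the right side of Eq. (B1) is a known bit plus the indicator that the $j$-th reserved leg lands in $\Gamma$. By (F2), it vanishes with conditional probability at most $1-\rho$.

The probability that $\mathcal E$ holds and $\mathcal F$ does not separate $u$ from $v$ is therefore at most $(1-\rho)^m\le N^{-3}$, for large $N$. A union bound over the $O(N^2)$ pairs shows that w.h.p. every rich vertex is separated from every other vertex on its side. ∎
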